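# On Piecewise Quadratic Bifunctions and their Diagonal Subdifferentials

Claude

*Autonomous unpublished manuscript*

Every continuous monotone operator on $\mathbb R^n$ is the diagonal subdifferential of a concave-convex bifunction which vanishes on the diagonal. We ask whether this bifunction can be taken piecewise quadratic when the operator is piecewise affine, both with finitely many polyhedral pieces covering the whole space. We prove that it can if the operator is strictly monotone, and that it can then be taken continuously differentiable. In general it cannot: for $n\ge2$ there is a monotone piecewise affine homeomorphism, with six pieces, for which no such bifunction is piecewise polynomial of any degree. If $\delta>0$ times the identity is added to this operator, piecewise quadratic bifunctions exist, but their number of pieces is at least a constant times $\delta^{-1/2}$. The existence and nonexistence results also hold for piecewise quadratic convex representations in the sense of Fitzpatrick.

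*Keywords:* Diagonal subdifferential, monotone operator, saddle function, piecewise linear-quadratic function, Fitzpatrick family

*2020 Mathematics Subject Classification:* 47H05, 49J35, 90C33, 90C47

## 1. Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be a bifunction. Its *diagonal subdifferential* operators are
$$R_f(x)=\partial_1(-f)(x,x),\qquad S_f(x)=\partial_2f(x,x),$$
where $\partial_i$ is the subdifferential in the $i$-th argument. For $f$ vanishing on the diagonal, Iusem [5] proved that $S_f$ is maximal monotone in two situations. In the first, $f$ is concave in $x$ and convex in $y$, and then $R_f=S_f$. In the second, $f$ is continuous in $x$, convex in $y$, and satisfies $f(x,y)+f(y,x)\le0$. He worked in reflexive Banach spaces, adding joint continuity in the first situation; for nonreflexive spaces see [2], [6].

Examples in [5] show that neither class of bifunctions contains the other. Nevertheless, both produce every continuous monotone $T:\mathbb R^n\to\mathbb R^n$. The bifunction $\langle Tx,y-x\rangle$ belongs to the second class, its concave envelope in $x$ belongs to the first, and both have diagonal subdifferential $T$. This is an instance of Krauss's representation of maximal monotone operators by saddle functions [9]. The formula $\langle Tx,y-x\rangle$ retains the algebraic form of $T$, while the envelope usually destroys it. We study whether this loss can be avoided for piecewise affine operators.

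A *polyhedron* is a finite intersection of closed half-spaces. A map on $\mathbb R^n$ is *piecewise affine* if $\mathbb R^n$ is a finite union of polyhedra, called *pieces*, on each of which the map is affine. Such a map is Lipschitz continuous. A function with values in $\mathbb R\cup\{+\infty\}$ is *piecewise polynomial* if its effective domain is a finite union of polyhedra on each of which it is a polynomial. It is *piecewise quadratic* (piecewise linear-quadratic in [15]) if these polynomials have degree at most two. Our question is the following.

*Is every monotone piecewise affine operator the diagonal subdifferential of a piecewise quadratic concave-convex bifunction which vanishes on the diagonal?*

For such an $f$ and any closed convex set $C$, a point $x$ solves the variational inequality problem $\mathrm{VIP}(T,C)$ exactly when $(x,x)$ is a saddle point of $f$ on $C\times C$. A positive answer would thus turn all the variational inequalities for $T$ into saddle point problems for one piecewise quadratic function.

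There are good reasons to expect such an answer. If $T$ is affine, one can take $f(x,y)=\langle T(\frac{x+y}2),y-x\rangle$. If $T=\nabla\varphi$, as is always the case for $n=1$, one can take $f(x,y)=\varphi(y)-\varphi(x)$. More generally, a closed proper convex function is piecewise quadratic if and only if the graph of its subdifferential is a finite union of polyhedra [15, 12.30]. Li, Rockafellar and Sun [10] have recently shown that maximal monotone operators with such graphs obey sum and composition rules without relative interior conditions, as piecewise quadratic convex functions do. Structured representations of monotone operators have also been studied in [1], for linear operators, and in [7], where conic constraints are allowed. To our knowledge, the question above has not been considered.

In Section 2 we prove that the answer is positive for strictly monotone operators, in every dimension, with $f$ continuously differentiable. The proof uses a theorem on folding polyhedral spaces into Euclidean space in order to write $f$ as the value of a strictly convex quadratic program.

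In Section 3 we prove our main result: for every $n\ge2$ the answer is negative, even if polynomials of any degree are allowed. Hence the two sets of hypotheses in [5] produce different classes of operators once the bifunctions are required to be piecewise quadratic. Our operator $T_0$ has six pieces. On a three-dimensional unbounded polyhedron, it forces every admissible bifunction to stay within a bounded distance of a quadratic polynomial plus the rational function $2rs/t$. The same estimate shows that $T_0+\delta I$ requires at least a constant times $\delta^{-1/2}$ quadratic pieces. So even in the strictly monotone case, the number of pieces of $f$ cannot be bounded in terms of the dimension and the number of pieces of $T$.

There is a parallel question for the convex functions introduced by Fitzpatrick [4] and studied further in [3], [13]. A *convex representation* of a maximal monotone $T$ is a lower semicontinuous convex function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $H(x,p)\ge\langle p,x\rangle$ everywhere, with equality on the graph of $T$. We show that every strictly monotone piecewise affine operator has a piecewise quadratic convex representation, and that $T_0$ has none.

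## 2. Existence of piecewise quadratic bifunctions

We keep the labels of [5] for the assumptions on $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$.

A1) $f$ is concave in its first argument.

A2) $f$ is convex in its second argument.

A3) $f$ vanishes on the diagonal.

We say that $f$ *generates* $T:\mathbb R^n\to\mathbb R^n$ if it satisfies A1), A2) and A3), and $S_f(x)=\{Tx\}$ for all $x$. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Proposition 2.1.** *If $f$ generates $T$, then $R_f=S_f$ and, for all $x,y\in\mathbb R^n$,*
$$\langle Tx,y-x\rangle\le f(x,y)\le\langle Ty,y-x\rangle.\tag{1}$$

**Proof.** A finite concave-convex function on $\mathbb R^n\times\mathbb R^n$ is continuous [14, Theorem 35.1], so $R_f=S_f$ by [5, Theorem 2.6]. By A3), the two inequalities express that $Tx\in S_f(x)$ and $Ty\in R_f(y)$. □

Let $T$ be piecewise affine. The pieces with nonempty interior already cover $\mathbb R^n$, so we discard the others and write $Tx=A_ix+b_i$ on the piece $P_i$. Then $T$ is strictly monotone if and only if
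$$\langle A_ih,h\rangle>0\quad\text{for all $i$ and all }h\ne0.\tag{2}$$
Necessity is seen inside each piece, and sufficiency follows by integration along segments.

We will use the following result of metric geometry. A *Euclidean metric* on a simplex is one which makes it affinely isometric to a nondegenerate simplex of a Euclidean space.

**Proposition 2.2.** *Suppose that each simplex of a finite simplicial complex carries a Euclidean metric, and that these metrics agree on common faces. Then there exist a finite simplicial subdivision and a map from the complex into some $\mathbb R^d$ which is affine and distance preserving on each simplex of the subdivision.*

**Proof.** This is due to Zalgaller [16] in low dimensions and to Krat [8] in general. It also follows from the piecewise linear isometric embedding theorem of [11]. □

We deduce that a certain piecewise quadratic function attached to $T$ is a sum of squares of piecewise affine functions. This is obvious on each piece. The difficulty is to make the functions continuous across the pieces while keeping the number of pieces finite.

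**Proposition 2.3.** *If $T$ is piecewise affine and strictly monotone, then there exist $\gamma>0$, $c\in\mathbb R$ and a piecewise affine $G:\mathbb R^n\to\mathbb R^d$ such that*
$$\langle Tx,x\rangle-\gamma\|Tx\|^2+c=\|Gx\|^2\quad\text{for all }x\in\mathbb R^n.\tag{3}$$

**Proof.** Define quadratic forms on $\mathbb R^n\times\mathbb R$ by
$$q_i(x,\tau)=\langle A_ix+\tau b_i,x\rangle-\gamma\|A_ix+\tau b_i\|^2+c\tau^2 .$$
By (2), we can fix $\gamma>0$ so small that all the forms $q_i(\cdot,0)$ are positive definite, and then $c$ so large that all the $q_i$ are positive definite.

Let $K_i$ be the closed convex cone generated by $P_i\times\{1\}$. These cones are polyhedra, and their union is the half-space $\tau\ge0$. We claim that $q_i=q_j$ on $K_i\cap K_j$. Take $(x,\tau)\in K_i$. If $\tau>0$, then $A_ix+\tau b_i=\tau T(x/\tau)$. If $\tau=0$, then $x$ is a recession direction of $P_i$, and Lipschitz continuity of $T$ gives $A_ix=\lim_{t\to\infty}T(tx)/t$. Neither expression depends on $i$, which proves the claim. Two quadratic forms which agree on a convex cone agree on its linear span, so $q_i=q_j$ on the span of $K_i\cap K_j$.

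Triangulate $W=[-1,1]^n\times[0,1]$ so that each simplex lies in some $K_i$, and give such a simplex the metric $\sqrt{q_i(v-v')}$. These metrics are Euclidean and agree on common faces. Let $\widehat G:W\to\mathbb R^d$ be given by Proposition 2.2, translated so that $\widehat G(0)=0$.

The simplices of the subdivision which contain $0$ cover a neighborhood of $0$ in $W$. Hence the finitely many polyhedral cones which they generate cover the half-space $\tau\ge0$. On such a simplex, contained in $K_i$, the map $\widehat G$ is linear and $\|\widehat G(v)\|^2=q_i(v)$. Therefore
$$\widetilde G(v)=\lim_{\varepsilon\downarrow0}\widehat G(\varepsilon v)/\varepsilon$$
is defined on the half-space and is linear on each of these cones. It satisfies $\|\widetilde G(v)\|^2=q_i(v)$ for $v\in K_i$. The map $Gx=\widetilde G(x,1)$ has the required properties. □

We now take the convex hull of the graph of $(T,G)$. The identity (6) below is the usual tool for showing that convexifying the duality product over a maximal monotone graph gives a convex representation, see [3], [13]. Adjoining $G$ makes the relevant quadratic form constant on the graph, so that only a set has to be convexified.

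**Proposition 2.4.** *Let $T,G,\gamma,c$ be as in Proposition 2.3, and let $\Pi$ be the closed convex hull of $\Lambda=\{(x,Tx,Gx):x\in\mathbb R^n\}$. Then $\Pi$ is a polyhedron, and the quadratic form*
$$Q(z,p,w)=\langle p,z\rangle-\gamma\|p\|^2-\|w\|^2$$
*satisfies*
$$Q+c=0\ \text{ on }\Lambda,\qquad Q+c\le0\ \text{ on }\Pi.\tag{4}$$

**Proof.** Since $\Lambda$ is a finite union of polyhedra, $\Pi$ is a polyhedron [14, Theorem 19.6]. The equality in (4) is (3).

Fix $x,h\in\mathbb R^n$, and put $p(t)=T(x+th)$, $w(t)=G(x+th)$. On an interval where both are affine, comparison of the coefficients of $t^2$ in (3) gives
$$\langle p'(t),h\rangle=\gamma\|p'(t)\|^2+\|w'(t)\|^2.$$
Integrating over $[0,1]$ and applying Jensen's inequality,
$$\langle p(1)-p(0),h\rangle\ge\gamma\|p(1)-p(0)\|^2+\|w(1)-w(0)\|^2.\tag{5}$$
Thus $Q(\ell-\ell')\ge0$ for all $\ell,\ell'\in\Lambda$. For any convex combination of points $\ell_i\in\Lambda$ we obtain
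$$Q\Big(\sum_i\theta_i\ell_i\Big)=\sum_i\theta_iQ(\ell_i)-\frac12\sum_{i,j}\theta_i\theta_jQ(\ell_i-\ell_j)\le-c.\tag{6}$$
The inequality extends to $\Pi$ by continuity. □

**Theorem 2.5.** *For $T:\mathbb R^n\to\mathbb R^n$ the following are equivalent.*

i) *$T$ is piecewise affine and strictly monotone.*

ii) *$T$ is generated by a continuously differentiable piecewise quadratic bifunction $f$ which is strongly convex in its second argument and satisfies $f(y,x)=-f(x,y)$.*

**Proof.** Assume ii). The gradient of $f$ is piecewise affine, hence so is $Tx=\nabla_2f(x,x)$. By strong convexity the first inequality in (1) is strict for $x\ne y$, so $T$ is strictly monotone.

Assume i). With the notation of Proposition 2.4, define
$$g(x,y)=\sup_{(z,p,w)\in\Pi}\Big\{\langle p,y-x\rangle+Q(z,p,w)+c-\frac1{2\gamma}\|x-z\|^2\Big\}.\tag{7}$$
The expression in braces equals
$$\langle p,y\rangle+c-\|w\|^2-\frac\gamma2\|p\|^2-\frac1{2\gamma}\|x-z+\gamma p\|^2.\tag{8}$$
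It is jointly concave in $(x,z,p,w)$ and affine in $y$, so $g$ is concave in $x$ and convex in $y$.

Let
$$\Phi(z,p,w)=\|w\|^2+\frac\gamma2\|p\|^2+\frac1{2\gamma}\|z-\gamma p\|^2$$
on $\Pi$, and $\Phi=+\infty$ elsewhere. This function is closed, proper, strongly convex and piecewise quadratic. Hence its conjugate $\Phi^*$ is finite, continuously differentiable and piecewise quadratic [15, 12.60 and 11.14]. By (8),
$$g(x,y)=c-\frac1{2\gamma}\|x\|^2+\Phi^*(x/\gamma,\,y-x,\,0),$$
so $g$ has the same three properties.

From (4) and (7) we get $g(x,x)\le0$. The choice $(z,p,w)=(x,Tx,Gx)$ in (7) gives $g(x,y)\ge\langle Tx,y-x\rangle$. Therefore $g(x,x)=0$ and $Tx\in S_g(x)$. Since $g$ is differentiable, it generates $T$.

To obtain the remaining properties, use (2) to choose $\eta>0$ such that $T-\eta I$ is strictly monotone. Let $g$ be the bifunction just constructed for $T-\eta I$, and put
$$f(x,y)=\frac12\big(g(x,y)-g(y,x)\big)+\frac\eta2\big(\|y\|^2-\|x\|^2\big).$$
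By Proposition 2.1, $S_f=\frac12(S_g+R_g)+\eta I=T$, and $f$ satisfies ii). □

**Corollary 2.6.** *Let $T$ be piecewise affine.*

i) *If $T$ is strictly monotone, then it has a piecewise quadratic convex representation.*

ii) *If $T$ is monotone and $\delta>0$, then $T=S_f$ for a continuously differentiable piecewise quadratic $f$ satisfying* A1), A2) *and $f(x,x)=-\delta\|x\|^2$.*

**Proof.** i) The function
$$H(x,p)=\inf\{\gamma\|p\|^2+\|w\|^2-c:(x,p,w)\in\Pi\}$$
is proper and convex. It is piecewise quadratic by [15, 11.32], and hence lower semicontinuous. By (4), $H(x,p)\ge\langle p,x\rangle$, with equality if $p=Tx$.

ii) Apply Theorem 2.5 to $T+\delta I$ and subtract $\delta\langle x,y\rangle$. □

Thus every monotone piecewise affine $T$ equals $S_f$ for a piecewise quadratic $f$ if we give up A3). The same is true if we give up A1), since $\langle Tx,y-x\rangle$ is piecewise quadratic. We show next that A1), A2) and A3) cannot always be kept together.

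## 3. Nonexistence of piecewise polynomial bifunctions

We divide the plane into a square and four quadrants arranged around it like a pinwheel, and define
$$F(\xi_1,\xi_2)=\begin{cases}
\ \ \,\xi_1-\xi_2+1&\text{if }\xi_1\ge-1,\ \xi_2\ge1,\\
-\xi_1-\xi_2-1&\text{if }\xi_1\le-1,\ \xi_2\ge-1,\\
-\xi_1+\xi_2+1&\text{if }\xi_1\le1,\ \xi_2\le-1,\\
\ \ \,\xi_1+\xi_2-1&\text{if }\xi_1\ge1,\ \xi_2\le1,\\
\ \ \,1-|\xi_1-\xi_2|&\text{if }|\xi_1|\le1,\ |\xi_2|\le1.
\end{cases}$$
These regions meet along the half-lines $(\sigma u,\sigma)$ and $(-\sigma,\sigma u)$, where $u\ge-1$ and $\sigma=\pm1$. On these half-lines, all applicable formulas give the values $u$ and $-u$ respectively. So $F$ is well defined and piecewise affine, with six pieces, since the square counts as two triangles. Its graph $\Sigma\subset\mathbb R^3$ contains the points
$$\omega_\sigma(u)=(\sigma u,\sigma,u),\qquad\omega'_\sigma(u)=(-\sigma,\sigma u,-u)\qquad(u\ge1,\ \sigma=\pm1).\tag{9}$$

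We turn $F$ into a monotone operator through Minty's correspondence with nonexpansive maps [12]. Let
$$e=(a,b)=\Big(\frac7{10},\frac1{10}\Big),\qquad\text{so that }\|e\|^2=\frac12 .$$
For $\omega=(\xi,\zeta)\in\mathbb R^2\times\mathbb R$ put
$$\pi_\pm(\omega)=\xi\pm\zeta e,\qquad q(\omega)=\langle\pi_-(\omega),\pi_+(\omega)\rangle=\|\xi\|^2-\frac12\zeta^2 .$$
In particular,
$$q(\omega_\sigma(u))=q(\omega'_\sigma(u))=\frac12u^2+1.\tag{10}$$

**Proposition 3.1.** *The formula*
$$T_0(\pi_+(\omega))=\pi_-(\omega)\qquad(\omega\in\Sigma)\tag{11}$$
*defines a monotone piecewise affine homeomorphism $T_0$ of $\mathbb R^2$ with six pieces.*

**Proof.** On each piece the gradient of $F$ is one of the vectors $(\pm1,\pm1)$. Hence $F$ has Lipschitz constant $1$ for the $\ell_1$ norm and $\sqrt2$ for the Euclidean norm.

Since $a+b<1$, the map $\xi\mapsto F(\xi)e$ is a contraction for the $\ell_1$ norm. Thus both maps $\xi\mapsto\xi\pm F(\xi)e$ are homeomorphisms of $\mathbb R^2$, affine on the pieces of $F$. It follows that $T_0$ is a well defined homeomorphism, affine on the images of these pieces under $\xi\mapsto\xi+F(\xi)e$.

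The Euclidean Lipschitz bound gives $q(\omega-\omega')\ge0$ for $\omega,\omega'\in\Sigma$, which is the monotonicity of $T_0$. □

For $n>2$ we extend $T_0$ to $\mathbb R^2\times\mathbb R^{n-2}$ by letting it act as the identity on the second factor, and we identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. The extension is again a monotone piecewise affine homeomorphism with six pieces. We will evaluate it only at points of this plane, so the results below hold for every $n\ge2$, with constants independent of $n$.

The reason for choosing this operator is the identity
$$q\big(\omega_\sigma(u)-\omega'_{\sigma'}(v)\big)=\frac12(u-v+2\sigma\sigma')^2 .$$
It shows that the monotonicity inequality is an equality between consecutive points of the sequence
$$\omega_{+}(u),\quad\omega'_{+}(u+2),\quad\omega_{-}(u+4),\quad\omega'_{-}(u+6),\quad\omega_{+}(u+8).$$
These points form a spiral which misses being a closed quadrilateral by a fixed amount, however large $u$ is. Because it nearly closes, (1) almost determines $f$ on the product of the two diagonals of the quadrilateral. The failure to close produces the term $2rs/t$ in the next statement.

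**Proposition 3.2.** *Let $\delta\ge0$, and suppose that $f$ generates $T_0+\delta I$. If $t\ge18$ and $|r|,|s|\le t/2$, then*
$$\Big|f\big((r,0)+te,\ (0,s)-te\big)+t(ar+bs)-\frac{2rs}t\Big|\le146+24\,\delta t^2.\tag{12}$$

**Proof.** Write $x=(r,0)+te$, $y=(0,s)-te$, $\lambda=r/t$ and $\mu=s/t$. Then $\|x\|,\|y\|\le2t$, and
$$\langle x,y\rangle=t(bs-ar)-\frac{t^2}2,\qquad\langle e,x\rangle=ar+\frac t2,\qquad\langle e,y\rangle=bs-\frac t2.\tag{13}$$
All sums in this proof run over $\sigma=\pm1$.

We begin with a lower bound for $f(x,y)$. Put
$$\theta_\sigma=\frac{1+\sigma\lambda}2,\qquad\alpha_\sigma=\frac{\lambda(\sigma a-1)}{b(1+\sigma\lambda)},\qquad u_\sigma=t+\alpha_\sigma .$$
The $\theta_\sigma$ are positive and add up to one. Since $|\lambda|\le1/2$, we have $|\alpha_\sigma|\le17$, and so $1\le u_\sigma\le2t-1$. Moreover,
$$\sum\theta_\sigma\sigma=\lambda,\qquad\sum\theta_\sigma\alpha_\sigma=-\frac\lambda b,\qquad\sum\theta_\sigma\sigma\alpha_\sigma=\frac{\lambda a}b.$$
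Consequently
$$\sum\theta_\sigma\omega_\sigma(u_\sigma)=\Big(r+\frac{\lambda a}b,\ \lambda,\ t-\frac\lambda b\Big).$$
Let $x_\sigma=\pi_+(\omega_\sigma(u_\sigma))$, and note that $\|x_\sigma\|\le4t$. Applying $\pi_+$ and $\pi_-$ to the last equality, and using (10) and (11),
$$\sum\theta_\sigma x_\sigma=x,\qquad\sum\theta_\sigma T_0x_\sigma=x-2\Big(t-\frac\lambda b\Big)e,$$
$$\sum\theta_\sigma\langle T_0x_\sigma,x_\sigma\rangle=\frac{t^2}2-\frac rb+1+\frac12\sum\theta_\sigma\alpha_\sigma^2.$$
By (13),
$$\Big\langle x-2\Big(t-\frac\lambda b\Big)e,\ y\Big\rangle=-t(ar+bs)+\frac{2rs}t+\frac{t^2}2-\frac rb .$$
Also $|\langle x_\sigma,y-x_\sigma\rangle|\le24t^2$. Using A1) and then the first inequality in (1), we get
$$\begin{aligned}f(x,y)&\ge\sum\theta_\sigma\langle T_0x_\sigma+\delta x_\sigma,\ y-x_\sigma\rangle\\&\ge-t(ar+bs)+\frac{2rs}t-1-\frac12\sum\theta_\sigma\alpha_\sigma^2-24\,\delta t^2.\end{aligned}\tag{14}$$

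For the upper bound, put
$$\theta'_\sigma=\frac{1+\sigma\mu}2,\qquad\beta_\sigma=-\frac{\mu(1+\sigma b)}{a(1+\sigma\mu)},\qquad v_\sigma=t+\beta_\sigma .$$
Here $|\beta_\sigma|\le2$, $\sum\theta'_\sigma\beta_\sigma=-\mu/a$ and $\sum\theta'_\sigma\sigma\beta_\sigma=-\mu b/a$, so
$$\sum\theta'_\sigma\omega'_\sigma(v_\sigma)=\Big(-\mu,\ s-\frac{\mu b}a,\ -t+\frac\mu a\Big).$$
The points $y_\sigma=\pi_+(\omega'_\sigma(v_\sigma))$ satisfy $\|y_\sigma\|\le4t$ and
$$\sum\theta'_\sigma y_\sigma=y,\qquad\sum\theta'_\sigma T_0y_\sigma=y+2\Big(t-\frac\mu a\Big)e,$$
$$\sum\theta'_\sigma\langle T_0y_\sigma,y_\sigma\rangle=\frac{t^2}2-\frac sa+1+\frac12\sum\theta'_\sigma\beta_\sigma^2.$$
By (13),
$$\Big\langle y+2\Big(t-\frac\mu a\Big)e,\ x\Big\rangle=t(ar+bs)-\frac{2rs}t+\frac{t^2}2-\frac sa .$$
Using A2) and then the second inequality in (1),
$$\begin{aligned}f(x,y)&\le\sum\theta'_\sigma\langle T_0y_\sigma+\delta y_\sigma,\ y_\sigma-x\rangle\\&\le-t(ar+bs)+\frac{2rs}t+1+\frac12\sum\theta'_\sigma\beta_\sigma^2+24\,\delta t^2.\end{aligned}\tag{15}$$
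Since $1+17^2/2<146$, (12) follows from (14) and (15). □

For $f$ as in Proposition 3.2 we will write
$$\psi(r,s,t)=f\big((r,0)+te,\ (0,s)-te\big)+t(ar+bs).$$
The arguments of $f$ depend linearly on $(r,s,t)$. Therefore, if $f$ is piecewise polynomial with $N$ pieces and degrees at most $k$, where $k\ge2$, then so is $\psi$, with at most $N$ pieces. We can now prove the main result.

**Theorem 3.3.** *For $n\ge2$, no piecewise polynomial bifunction on $\mathbb R^n\times\mathbb R^n$ generates the monotone piecewise affine operator $T_0$.*

**Proof.** Suppose that $f$ generates $T_0$ and has $N$ pieces, with degrees at most $k$, where $k\ge2$. Take $\rho\ge9$. By (12),
$$\Big|\psi(\rho,\rho,t)-\frac{2\rho^2}t\Big|\le146\qquad(2\rho\le t\le4\rho).\tag{16}$$
The interval $[2\rho,4\rho]$ is covered by at most $N$ closed intervals on which $\psi(\rho,\rho,\cdot)$ is a polynomial of degree at most $k$. One of them has length at least $2\rho/N$. It contains points $t_j=t_0+jh$, $0\le j\le k+1$, with
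$$h=\frac{2\rho}{N(k+1)}.$$
At these points, the finite difference of order $k+1$ of $\psi(\rho,\rho,\cdot)$ vanishes, while that of $1/t$ has absolute value $(k+1)!\,h^{k+1}/(t_0t_1\cdots t_{k+1})$. Hence (16) gives
$$\frac{2\rho^2\,(k+1)!\,h^{k+1}}{(4\rho)^{k+2}}\le146\cdot2^{k+1}.$$
The left hand side is $\rho$ times a positive constant depending only on $N$ and $k$. This is impossible for large $\rho$. □

For $\delta>0$, the operator $T_0+\delta I$ has the same six pieces as $T_0$, and Theorem 2.5 applies to it. We use all three variables in (12) to estimate the size of the resulting bifunctions.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that, for $n\ge2$ and $\delta>0$, every piecewise quadratic bifunction which generates $T_0+\delta I$ has at least $c_0\,\delta^{-1/2}$ pieces.*

**Proof.** We first show that a compact convex set $K'\subset\mathbb R^3$ on which $|k_1k_2k_3|\le M$, with $M>0$, has volume at most $36M$. By symmetry it is enough to bound by $9M/2$ the volume of its intersection $K'_+$ with the nonnegative octant. We may assume that $K'_+$ is nonempty. It is disjoint from the open convex set
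$$\Omega=\{k:k_1,k_2,k_3>0,\ k_1k_2k_3>M\}.$$
So there is $\nu\ne0$ such that $\langle\nu,k\rangle\le\inf_\Omega\langle\nu,\cdot\rangle$ for $k\in K'_+$. This infimum is finite, so $\nu\ge0$, and its value is $3(M\nu_1\nu_2\nu_3)^{1/3}$. If some $\nu_i$ vanishes, then $K'_+$ lies in a coordinate plane. Otherwise $K'_+$ lies in a simplex of volume $27M/6$, as required.

By decreasing $c_0$, we may assume that $\delta\le1/81$. Let $\rho=\delta^{-1/2}$, and consider the box
$$B=[-\rho,\rho]^2\times[2\rho,4\rho],$$
of volume $8\rho^3$. By (12), $|\psi-2rs/t|\le530$ on $B$. If $f$ has $N$ pieces, then $B$ is covered by at most $N$ nonempty compact convex subsets on which $\psi$ is quadratic.

Let $K$ be one of these subsets, and fix $m=(r,s,t)\in K$. For $h\in\frac13(K-m)$ define
$$k_1=h_1-\frac rth_3,\qquad k_2=h_2-\frac sth_3,\qquad k_3=h_3 .$$
The map $h\mapsto k$ is linear with determinant one. So $k$ ranges over a compact convex set $K'$ of volume $\operatorname{vol}(K)/27$.

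The points $(r_j,s_j,t_j)=m+jh$, $0\le j\le3$, belong to $K$, and
$$\frac{r_js_j}{t_j}=\frac{rs}{t^2}\,t_j+j\,\frac{rk_2+sk_1}t+k_1k_2\,\frac{j^2}{t+jk_3}.$$
The first two terms are affine in $j$. The third finite difference of $j^2/(t+jk_3)$ is $-6tk_3/(t_1t_2t_3)$. Since the third finite difference of $\psi$ at these points vanishes,
$$\frac{12\,t\,|k_1k_2k_3|}{t_1t_2t_3}\le8\cdot530 .$$
As $t$ and the $t_j$ lie in $[2\rho,4\rho]$, we obtain $|k_1k_2k_3|\le C\rho^2$ on $K'$, with an absolute constant $C$.

By the first paragraph, $\operatorname{vol}(K)\le27\cdot36\,C\rho^2$. Summing over the subsets gives $8\rho^3\le972\,CN\rho^2$, which is the assertion. □

By contrast, if a monotone operator with six affine pieces is a gradient $\nabla\varphi$, then $\varphi(y)-\varphi(x)$ generates it with 36 quadratic pieces, whatever its modulus of monotonicity.

Finally, we show that $T_0$ is also a counterexample for convex representations.

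**Theorem 3.5.** *For $n\ge2$, the operator $T_0$ has no piecewise quadratic convex representation.*

**Proof.** Suppose that $H$ is one. The function $h(\omega)=H(\pi_+(\omega),\pi_-(\omega))$ is convex and piecewise quadratic on $\mathbb R^3$, and $h\ge q$ with equality on $\Sigma$. For $\omega\in\mathbb R^3$, $\omega'\in\Sigma$ and $0<\varepsilon<1$,
$$\begin{aligned}\varepsilon h(\omega)+(1-\varepsilon)q(\omega')&\ge q\big(\varepsilon\omega+(1-\varepsilon)\omega'\big)\\&=\varepsilon q(\omega)+(1-\varepsilon)q(\omega')-\varepsilon(1-\varepsilon)q(\omega-\omega').\end{aligned}$$
Cancelling, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $h(\omega)\ge q(\omega)-q(\omega-\omega')$.

For $\omega=(\xi_1,\xi_2,\zeta)$ put
$$E(\omega)=h(\omega)-\frac12\zeta^2+1,\qquad D(\omega)=\zeta\xi_2-\xi_1 .$$
Taking $\omega'=\omega'_\sigma(\zeta)$ with both signs of $\sigma$, we find
$$E(\omega)\ge2|D(\omega)|\qquad(\zeta\ge1).\tag{17}$$
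For $|\lambda|\le1$ and $u\ge1$, the point $(\lambda u,\lambda,u)$ is a convex combination of $\omega_+(u)$ and $\omega_-(u)$. By (10) and (17),
$$0\le E(\lambda u,\lambda,u)\le2.\tag{18}$$

For each $\lambda\in[-1,1]$, some piece of $h$ contains $(\lambda u,\lambda,u)$ for all large $u$. Hence one piece $P$ does so for all $\lambda$ in an infinite set $L$. Let $\widetilde E$ be a polynomial of degree at most two which agrees with $E$ on $P$. By (18), the polynomial $\widetilde E(\lambda u,\lambda,u)$ is independent of $u$ for $\lambda\in L$, and therefore for all $\lambda$.

The substitution $\omega=(\lambda u,\lambda,u)$ takes the ten monomials of degree at most two to distinct monomials in $\lambda,u$, except that both $\xi_1$ and $\zeta\xi_2$ become $\lambda u$. It follows that
$$\widetilde E(\omega)=\kappa D(\omega)+E_0(\xi_2)$$
for some constant $\kappa$ and some polynomial $E_0$.

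Take distinct $\lambda,\lambda'\in L$. Since $(\lambda',0,1)$ is a recession direction of $P$, we have
$$(\lambda u,\lambda,u)+\tau(\lambda',0,1)\in P$$
for a fixed large $u$ and all $\tau\ge0$. At this point $\xi_2=\lambda$ and $D=\tau(\lambda-\lambda')$. Dividing (17) by $\tau$ and letting $\tau\to\infty$ yields
$$\kappa(\lambda-\lambda')\ge2|\lambda-\lambda'|.$$
The same inequality holds with $\lambda$ and $\lambda'$ interchanged. Adding the two gives $\lambda=\lambda'$, a contradiction. □

Theorems 3.3 and 3.5 concern functions with finitely many pieces on the whole space, and their proofs use arbitrarily distant points. We do not know whether, given a monotone piecewise affine $T$ and a bounded polyhedron $C$, there is always a piecewise quadratic concave-convex bifunction on $C\times C$ which satisfies (1) there. By Theorem 2.5, only operators which are not strictly monotone remain to be considered.

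## References

[1] H. H. Bauschke, X. Wang, L. Yao: Autoconjugate representers for linear monotone operators, Math. Program. 123 (2010) 5–24.

[2] R. I. Boţ, S.-M. Grad: Approaching the maximal monotonicity of bifunctions via representative functions, J. Convex Analysis 19 (2012) 713–724.

[3] R. S. Burachik, B. F. Svaiter: Maximal monotone operators, convex functions and a special family of enlargements, Set-Valued Anal. 10 (2002) 297–316.

[4] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[5] A. N. Iusem: On the maximal monotonicity of diagonal subdifferential operators, J. Convex Analysis 18 (2011) 489–503.

[6] A. N. Iusem, B. F. Svaiter: On diagonal subdifferential operators in nonreflexive Banach spaces, Set-Valued Var. Anal. 20 (2012) 1–14.

[7] A. Juditsky, A. Nemirovski: On well-structured convex-concave saddle point problems and variational inequalities with monotone operators, arXiv:2102.01002 (2021).

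[8] S. Krat: Approximation Problems in Length Geometry, Ph.D. Thesis, Pennsylvania State University (2005).

[9] E. Krauss: A representation of maximal monotone operators by saddle functions, Rev. Roumaine Math. Pures Appl. 30 (1985) 823–837.

[10] X. Li, R. T. Rockafellar, D. Sun: Maximal monotonicity of piecewise polyhedral mappings, arXiv:2607.07358 (2026).

[11] B. Minemyer: Isometric embeddings of polyhedra into Euclidean space, J. Topol. Anal. 7 (2015) 677–692.

[12] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[13] J.-P. Penot: A representation of maximal monotone operators by closed convex functions and its impact on calculus rules, C. R. Acad. Sci. Paris, Ser. I 338 (2004) 853–858.

[14] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[15] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

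[16] V. A. Zalgaller: Isometric imbedding of polyhedra, Dokl. Akad. Nauk SSSR 123 (1958) 599–601.
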